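# A local view of likelihood ratio and reparameterization gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood ratio (LR) and reparameterization (RP) gradients are both weighted sums of the value and the gradient of a function at one random point. Parmas and Sugiyama (2021) showed that every unbiased estimator of this kind is determined by a flow field and a sampling distribution. Their proof builds a family of estimators with the divergence theorem and then shows that there are no others. We prove the theorem by one calculation: apply the estimator to a small parabolic cap and let the cap shrink. The proof uses the definition of the derivative and the covariance of a uniform point in a ball. It needs no divergence theorem, integration by parts, uniqueness lemma or condition at infinity, and it is unchanged by discontinuities away from the cap.

## 1 INTRODUCTION

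Many learning algorithms need the derivative of $\mathbb E_{p(x;\theta)}[\phi(x)]$ with respect to a parameter $\theta$. The LR estimator (Glynn, 1990; Williams, 1992) obtains it from a sampled value of $\phi$. The RP estimator (Kingma and Welling, 2014; Rezende et al., 2014) obtains it from a sampled gradient. Both have the *product form*

$$E=v(x)\cdot\nabla\phi(x)+\psi(x)\phi(x),\qquad x\sim q. \tag{1}$$

The main result of Parmas and Sugiyama (2021, Thm. 3) is that an estimator (1) that is unbiased for arbitrary $\phi$, subject to $pv\phi\to0$ at infinity, must be a *probability flow estimator*

$$E=\frac pq\,u\cdot\nabla\phi+\frac1q\Bigl(\nabla\cdot(pu)+\dot p\Bigr)\phi \tag{2}$$

for some vector field $u$. Here $\dot p=\partial p/\partial\theta$.

How much calculus does this take? The conclusion concerns the weights at each point separately, so it is natural to examine one point at a time. We do so in Thm. 1 (Sec. 3), which contains their theorem. Sec. 4 shows what is gained by arguing locally. App. A treats the reverse question of when (2) is unbiased, including the corrections for jumps. The proof of Thm. 1 does not use the appendix.

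## 2 PRELIMINARIES

Sec. 2.1 fixes the assumptions, Sec. 2.2 reviews earlier arguments, and Sec. 2.3 computes the moments we need.

### 2.1 Setup

Let $x\in\mathbb R^D$. Components of the parameter are treated separately, so we take $\theta$ to be scalar. A *test function* is a continuous, piecewise smooth function with compact support.

**Problem statement.** *Let $v$ and $\psi$ be measurable and independent of $\phi$. Suppose that (1) satisfies*

$$\mathbb E_q[E]=\frac{\mathrm d}{\mathrm d\theta}\,\mathbb E_{p(x;\theta)}[\phi(x)] \tag{3}$$

*for every test function $\phi$. Determine $\psi$ from $v$.*

Test functions satisfy $pv\phi\to0$ trivially, so this hypothesis follows from the original one. We abbreviate

$$w=qv,\qquad r=q\psi-\dot p .$$

**Definition 1 (Regular point).** *A point $a$ is regular if*

- *(a) $\frac{\mathrm d}{\mathrm d\theta}\int p\phi\,\mathrm dx=\int\dot p\,\phi\,\mathrm dx$ for all test functions supported in some neighborhood of $a$;*
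- *(b) $w$ is differentiable at $a$;*
- *(c) $r$ is continuous at $a$.*

Condition (a) is the interchange behind the LR gradient, which the original proof uses globally. It holds, for example, if $p$ and $\dot p$ are jointly continuous near $(a,\theta)$. Condition (b) gives the divergence in (2) its classical meaning. For smooth data, every point is regular. For piecewise smooth data, every point off the interfaces is regular, even if the interfaces move with $\theta$. We remove (b) and (c) after the proof.

### 2.2 Prior Work on Characterizing LR and RP Gradient Estimators

**Construction followed by uniqueness:** Jankowiak and Obermeyer (2018) used the divergence theorem to obtain unbiased estimators from solutions of $\nabla\cdot(pu)+\dot p=0$. Wu et al. (2019) derived (2) for fields $u$ induced by a change of variables. Parmas and Sugiyama (2021, App. E.2) proved the full characterization in two stages. They first show that (2) is unbiased, by applying the divergence theorem to $pu\phi$ and discarding the flux at infinity. They then compare two valid weights $\psi$ and $f$ by choosing $\phi=\psi-f$, which requires that difference to be an admissible function. Jumps receive a separate treatment (their App. E.4).

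**Integration by parts:** The simplest alternative we know is the textbook argument for weak solutions of a continuity equation (see Ambrosio et al., 2008, Ch. 8, for the weak formulation). One takes $\phi$ of compact support, integrates by parts to get $\int(r-\nabla\cdot w)\phi\,\mathrm dx=0$, and applies the fundamental lemma of the calculus of variations. This avoids infinity but still rests on two lemmas, one for each of the original stages. It also needs regularity of $w$ on a whole neighborhood.

**Differentiation by integration:** The limit we use is classical. In one dimension it reads

$$f'(a)=\lim_{h\to0}\frac{3}{2h}\int_{-1}^1 t\,f(a+ht)\,\mathrm dt .$$

It goes back to Cioranescu, Haslam-Jones and Lanczos. The survey of Diekema and Koornwinder (2012) proves it by Taylor expansion (their Thm. 3.1), as we do, and relates it to the weight $1-t^2$ (their Sec. 3.2). Multidimensional versions are known as nonlocal divergences (e.g., Hepp and Kassmann, 2023). Our cap is the kernel of Epanechnikov (1969), and reading a trace from a random quadratic form is familiar from Hutchinson (1989). Rescaling test functions is also standard in analysis. Our contribution is the observation that this limit alone proves the characterization, replacing both stages above.

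### 2.3 A Uniform Point in a Ball

Let $\epsilon$ be uniform in the unit ball of $\mathbb R^D$. Since $\mathbb P(\|\epsilon\|\le t)=t^D$ for $0\le t\le1$, we have $\mathbb E\|\epsilon\|^2=\int_0^1Dt^{D+1}\,\mathrm dt=D/(D+2)$. Symmetry under sign changes and permutations of the coordinates then gives

$$\mathbb E[\epsilon]=0,\qquad \mathbb E[\epsilon\epsilon^T]=\frac{I}{D+2},\qquad \mathbb E\Bigl[\frac{1-\|\epsilon\|^2}{2}\Bigr]=\frac1{D+2}. \tag{4}$$

## 3 A LOCAL VIEW OF LR AND RP GRADIENTS

We choose a test function whose gradient is linear on a small ball. Since $w$ is nearly affine there, the gradient term of the estimator reduces to a covariance.

**Theorem 1 (Unbiased product-form estimators are flow estimators).** *If (1) is unbiased for all test functions, then at every regular point*

$$q\psi=\nabla\cdot(qv)+\dot p. \tag{5}$$

*Consequently, if $p>0$, then (1) equals (2) with $u=qv/p$ at every regular point where $q>0$.*

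*Proof.* Let $a$ be regular. For small $h>0$, take

$$\phi(x)=\tfrac12\max\bigl(h^2-\|x-a\|^2,\,0\bigr).$$

Its gradient is $-(x-a)$ inside the ball $B$ of radius $h$ around $a$, and zero outside. By (a), unbiasedness for this $\phi$ says

$$\int_B \frac{h^2-\|x-a\|^2}{2}\,r(x)\,\mathrm dx=\int_B (x-a)\cdot w(x)\,\mathrm dx. \tag{6}$$

Substitute $x=a+h\epsilon$ and divide by $h^2\operatorname{vol}(B)$. As $\mathbb E[\epsilon]=0$, we may subtract $w(a)$ from $w$:

$$\mathbb E\Bigl[\frac{1-\|\epsilon\|^2}{2}\,r(a+h\epsilon)\Bigr]=\mathbb E\Bigl[\epsilon\cdot\frac{w(a+h\epsilon)-w(a)}{h}\Bigr]. \tag{7}$$

Let $h\to0$. Uniformly in $\epsilon$, the value $r(a+h\epsilon)$ tends to $r(a)$ and the difference quotient tends to $J\epsilon$, where $J$ is the Jacobian of $w$ at $a$. By (4),

$$\frac{r(a)}{D+2}=\mathbb E[\epsilon\cdot J\epsilon]=\frac{\operatorname{Tr}J}{D+2}=\frac{\nabla\cdot w(a)}{D+2}.$$

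This is (5). Writing $qv=pu$ gives (2). ∎

Setting $v=0$ in (5) shows that the LR weight is unique. Setting $\psi=0$ shows that every unbiased estimator using only $\nabla\phi$ solves the transport equation. The same calculation covers the following less regular cases.

**Discontinuities:** Jumps in $p$, $q$, $v$ or $\psi$ require no change, because a small cap around a point off the interfaces does not meet them. If the estimator has an additional term sampled on the interfaces, that term is zero for such a cap, so (5) still follows. Jumps in $\phi$ do not affect the conclusion, because (5) is an identity between weights that do not depend on $\phi$.

**Measurable weights:** Suppose only that (a) holds on an open set. Existence of the expectations for test functions locally equal to $1$ or to a coordinate $x_j$ makes $r$ and $w$ locally integrable there. For the left side of (7) to converge, it suffices that $\mathbb E|r(a+h\epsilon)-r(a)|\to0$. Lebesgue's differentiation theorem states that this holds at almost every $a$ for locally integrable $r$. Thus, without (c), Eq. (5) holds at almost every point where $w$ is differentiable.

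Without (b), Eq. (7) still shows that

$$\lim_{h\to0}\frac{D+2}{h}\,\mathbb E[\epsilon\cdot w(a+h\epsilon)]$$

exists and equals $r(a)$ almost everywhere. This limit extends the classical divergence, and with that meaning (5) holds for arbitrary measurable $v$.

**Smooth test functions:** It is enough to assume (3) and (a) for smooth test functions. Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $g_n(t)=\int_0^t\eta(ns)\,\mathrm ds$. The smooth functions $g_n\bigl((h^2-\|x-a\|^2)/2\bigr)$ and their gradients converge boundedly, almost everywhere, to the cap and its gradient. Dominated convergence gives (6).

**Zeros of the density:** Eq. (5) does not need $p>0$. Division by $p$ enters only in defining $u$, as it does in the original proof. If $qv=0$ wherever $p=0$, set $u=0$ there, and (2) follows as before. This condition is forced by the notation, since the gradient weight in (2) vanishes where $p$ does.

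## 4 BENEFIT OF A LOCAL PROOF

The table compares what the three arguments use.

| | Original proof | Textbook argument | Thm. 1 |
|---|---|---|---|
| Source of $\nabla\cdot w$ | divergence theorem | integration by parts | a second moment |
| Separate uniqueness step | $\phi=\psi-f$ | fundamental lemma | none |
| Where $w$ is differentiated | whole space | a neighborhood | one point |
| Control at infinity | needed | none | none |

The textbook argument is also short when its two lemmas are quoted. The proof above dispenses with both, and its only prerequisite is (4). Two examples show difficulties of the original global argument that it avoids.

**Case study 1 (Flux at infinity).** *Let $D=2$, let $q=p$ be Gaussian, and take $\phi=1$ and $pu=x/(1+\|x\|^2)$.*

Here $v=u$, so $pv\phi\to0$. The true gradient is $0$, but the mean of (2) is

$$\int_{\mathbb R^2}\frac{2}{(1+\|x\|^2)^2}\,\mathrm dx=2\pi.$$

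Thus the stated decay condition does not by itself make (2) unbiased, and the first stage of the original proof needs a stronger one. The characterization remains true, and our proof has no such stage.

**Case study 2 (A moving endpoint).** *Let $q=p$ be uniform on $(0,\theta)$, with $v$ and $\psi$ smooth on that interval.*

Differentiating under the integral now fails globally, because it misses a term at $x=\theta$. Nevertheless, every interior point is regular. Thm. 1 gives the necessary condition $\psi=v'-1/\theta$ with no boundary calculation. The RP estimator, $v=x/\theta$ and $\psi=0$, satisfies it.

## 5 CONCLUSIONS

Unbiasedness on small parabolic caps already forces a product-form estimator to be a probability flow estimator. The divergence appears as the trace of a Jacobian in a second-moment calculation. Conditions at infinity and on jump surfaces matter only for the reverse question of whether a given flow estimator is unbiased for a given function.

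## References

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition.

Diekema, E. and Koornwinder, T. H. (2012). Differentiation by integration using orthogonal polynomials, a survey. *Journal of Approximation Theory*, 164. arXiv:1102.5219.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and Its Applications*, 14:153–158.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

Flanders, H. (1973). Differentiation under the integral sign. *American Mathematical Monthly*, 80:615–627.

Glynn, P. W. (1990). Likelihood ratio gradient estimation for stochastic systems. *Communications of the ACM*, 33(10):75–84.

Hepp, S. and Kassmann, M. (2023). The divergence theorem and nonlocal counterparts. arXiv:2302.01945.

Hutchinson, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics: Simulation and Computation*, 18:1059–1076.

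Jankowiak, M. and Obermeyer, F. (2018). Pathwise derivatives beyond the reparameterization trick. *ICML*. arXiv:1806.01851.

Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.

Lee, W., Yu, H., and Yang, H. (2018). Reparameterization gradient for non-differentiable models. *NeurIPS*.

Parmas, P. and Sugiyama, M. (2021). A unified view of likelihood ratio and reparameterization gradients. *AISTATS*, PMLR 130:4078–4086. arXiv:2105.14900.

Rezende, D. J., Mohamed, S., and Wierstra, D. (2014). Stochastic backpropagation and approximate inference in deep generative models. *ICML*.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256.

Wu, A., Chen, S., and Wu, C. (2019). Generalized transformation-based gradient. arXiv:1911.02681.

## Supplementary Materials

## A Unbiasedness of flow estimators

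Parmas and Sugiyama also show that (2) is unbiased, with surface corrections when there are jumps (see also Lee et al., 2018). We include this direction for completeness, with explicit hypotheses. The argument is standard, and we claim no novelty for it.

### A.1 The mean of a flow estimator

Put $F=pu\phi$ and assume that $F$ is locally bounded. Let $pu$ and $\phi$ be $C^1$ off a closed set $M$, which may be empty. Apart from a closed set of edges of zero $(D-1)$-dimensional measure, let $M$ be a $C^1$ hypersurface of locally finite area on which $F$ has one-sided limits $F^\pm$. Let the unit normal $m$ point from the $-$ side to the $+$ side, and write $\Delta F=F^--F^+$.

By the product rule, (2) reads

$$qE=\nabla\cdot F+\dot p\,\phi \qquad\text{off } M.$$

Assume that $q>0$ wherever the right side is nonzero. Assume also that $\nabla\cdot F$ and $\dot p\phi$ are integrable, and that $\Delta F\cdot m$ is integrable on $M$.

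**Proposition 1.** *Suppose that one of the following holds:*

- *(i) $F\to0$ at infinity, each $\partial_jF_j$ is integrable, and $\Delta F$ is integrable on $M$;*
- *(ii) each $\partial_jF_j$ is locally integrable, and the flux of $F$ through the sphere $\|x\|=t$ tends to $0$ as $t\to\infty$.*

*Then*

$$\mathbb E_q[E]-\int_M\Delta F\cdot m\,\mathrm dS=\int\dot p\,\phi\,\mathrm dx. \tag{8}$$

*Proof.* We must show that $\int\nabla\cdot F\,\mathrm dx=\int_M\Delta F\cdot m\,\mathrm dS$.

Assume (i), and let $\ell_y$, $y\in\mathbb R^{D-1}$, be the lines parallel to axis $j$. The area formula for a projection (Federer, 1969, Sec. 3.2) states that, for nonnegative or integrable $g$,

$$\int\sum_{x\in M\cap\ell_y}g(x)\,\mathrm dy=\int_Mg\,|m_j|\,\mathrm dS.$$

In particular, almost every line misses the edges and crosses $M$ transversally in a locally finite set. The fundamental theorem of calculus between crossings gives, for almost every $y$,

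$$\int_{\ell_y}\partial_jF_j\,\mathrm dx_j=\sum_{M\cap\ell_y}\operatorname{sgn}(m_j)\,\Delta F_j .$$

Integrating over $y$ and summing over $j$ proves the claim.

Assume (ii). Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\chi_R(x)=\chi(\|x\|/R)$. The identity just proved, applied to $\chi_RF$, gives

$$\int\chi_R\,\nabla\cdot F\,\mathrm dx+\int F\cdot\nabla\chi_R\,\mathrm dx=\int_M\chi_R\,\Delta F\cdot m\,\mathrm dS.$$

The second integral is minus a weighted average of the fluxes for $R\le t\le2R$, so it tends to $0$ as $R\to\infty$. Dominated convergence handles the other two. ∎

When differentiation under the integral is valid, the right side of (8) is the desired gradient. The surface term is then the correction for jumps, and it vanishes if $F$ is continuous.

### A.2 Moving discontinuities

If the jumps of $p$ move with $\theta$, the desired gradient has one more term, independent of $u$ and $q$. As in the original paper, it comes from the Leibniz rule (Flanders, 1973). For a bounded, piecewise smooth region $\Omega(\theta)$ carried by a smooth flow with velocity $c$, outward normal $n$, and $f$ of class $C^1$ up to the boundary,

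$$\frac{\mathrm d}{\mathrm d\theta}\int_{\Omega}f\,\mathrm dx=\int_\Omega\dot f\,\mathrm dx+\int_{\partial\Omega}f\,c\cdot n\,\mathrm dS.$$

Suppose that $p$ and $w$ are smooth up to the boundary on a locally finite family of such regions, with interfaces $M$. For a smooth test function, summing over the regions gives

$$\frac{\mathrm d}{\mathrm d\theta}\int p\phi\,\mathrm dx=\int\dot p\,\phi\,\mathrm dx+\int_M\phi\,\Delta p\;c\cdot m\,\mathrm dS. \tag{9}$$

Whenever (8) and (9) hold, the flow estimator is therefore made unbiased by adding an unbiased estimate of

$$\int_M\bigl(\phi\,\Delta p\;c-\Delta F\bigr)\cdot m\,\mathrm dS.$$

This correction is also forced. Suppose that adding $\int_Ms\phi\,\mathrm dS$, with $s$ continuous off the edges, gives an unbiased estimator. By (8) and (9),

$$\int_M\bigl(s-(\Delta p\;c-\Delta w)\cdot m\bigr)\phi\,\mathrm dS=0$$

for every smooth test function. Taking small nonnegative bumps centered on $M$ gives $s=(\Delta p\;c-\Delta w)\cdot m$ off the edges. Together with Thm. 1, this determines both the volume weight and the surface weight from $v$ and $q$.
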